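# One Direction Is Enough: Separating Muon from Its Baselines via Rotational Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Liu and Bao (2026) showed that Muon, which averages noisy gradients and then orthogonalizes, recovers a fixed gradient signal as the momentum window grows. Reversing the two operations, or dropping momentum, leaves a constant gap in signal alignment. Their proof of the gap combines a stability inequality for the polar factor with a theorem on real algebraic sets. We replace both by a symmetry argument. A perfectly aligned polar factor must send one prescribed unit vector to another, and the matrices with this property form a null set because that set has infinitely many disjoint rotated copies. For recovery, a single comparison and the zero mean of the noise suffice. The resulting proof is self-contained, treats low-rank signals and zero initialization exactly, and improves the recovery constant by a factor $\sqrt n$ for $m\times n$ gradients. The same symmetry extends their quantitative Gaussian bound from rank one to every rank.

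## 1 Introduction

Muon [5] updates a weight matrix along the polar factor of its momentum buffer. The earlier Orthogonal-SGDM [10] performs these two operations in the opposite order. Write $G_t$ for the stochastic gradient, $\mathcal O$ for the polar factor, and $\beta\in[0,1)$ for the momentum coefficient. Li et al. [7] compare three updates:

$$
\begin{aligned}
&\text{Pre-polar:} && \mathcal O(M_t), && M_t=\beta M_{t-1}+(1-\beta)G_t,\\
&\text{Post-polar:} && \widetilde M_t, && \widetilde M_t=\beta\widetilde M_{t-1}+(1-\beta)\mathcal O(G_t),\\
&\text{Polar-only:} && \mathcal O(G_t).
\end{aligned}
$$

Their main theorem [7, Theorem 2] concerns a fixed signal observed through noise with a density. The alignment of Pre-polar with the signal approaches the optimum as $\beta\to1$, while the other two updates stay a constant below it.

The recovery statement is close to estimates familiar from convergence analyses [3, 6, 9], which we review in Appendix A. The distinctive statement is the strict gap, which must hold however small or anisotropic the noise is. This leads to our question:

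> *What is the least one must know about the polar factor to see that noise with a density always costs alignment?*

It is enough to know that the polar factor is a contraction and commutes with rotations. Let $(u,v)$ be a singular pair of the signal. A perfectly aligned contraction maps $v$ to $u$. Lebesgue measure cannot favor $u$ over any other point of the sphere, so it gives this outcome measure zero. The noise itself needs no symmetry, because absolute continuity transfers the conclusion to it.

**Contributions.**

1. **A simpler proof of Pre-polar dominance (Theorem 1).** We prove all four parts of [7, Theorem 2], in expectation and in probability, from one short lemma. The only matrix theory used is the singular value decomposition.
2. **Quantitative separation at every rank (Theorem 2).** For Gaussian noise, the same symmetry gives a one-term bound that implies [7, Theorem 3]. It needs neither a rank-one signal nor a low signal-to-noise ratio.

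## 2 Preliminaries and Analysis Setup

**Notation.** Matrices lie in $\mathbb R^{m\times n}$ with $m\ge n$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a singular value decomposition $X=\sum_k\sigma_ku_kv_k^\top$ with all $\sigma_k>0$, the polar factor is $\mathcal O(X)=\sum_ku_kv_k^\top$. This map is Borel, being the limit of $X(X^\top X+\varepsilon I)^{-1/2}$ as $\varepsilon\downarrow0$. The definition gives

$$
\|\mathcal O(X)\|_2\le1,\qquad \mathcal O(RX)=R\,\mathcal O(X)\quad\text{for orthogonal }R\in\mathbb R^{m\times m}. \tag{1}
$$

For every $A$ with $\|A\|_2\le1$, Cauchy–Schwarz gives

$$
\langle A,X\rangle=\sum_k\sigma_k\,u_k^\top Av_k\le\sum_k\sigma_k=\|X\|_*=\langle\mathcal O(X),X\rangle, \tag{2}
$$

with equality only if $Av_k=u_k$ for every $k$.

**Momentum buffer.** With $M_0=\widetilde M_0=0$ and $h_s=(1-\beta)\beta^s$, we have

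$$
M_t=\sum_{s=0}^{t-1}h_sG_{t-s},\qquad \widetilde M_t=\sum_{s=0}^{t-1}h_s\mathcal O(G_{t-s}).
$$

Let $T=1/(1-\beta)$ be the window size and put $N=2T-1\ge1$. Summing geometric series,

$$
\mu:=\sum_{s=0}^{t-1}h_s=1-\beta^t,\qquad \sum_{s=0}^{t-1}h_s^2\le\frac{1-\beta}{1+\beta}=\frac1N. \tag{3}
$$

**Gradient model.** We use the time-invariant model of [7]. Its signal persistence assumption is not needed.

**Assumption 1 (Fixed signal, orthogonal perturbations).** We have $G_t=G+\Xi_t$ for a deterministic $G\ne0$. For some $\eta>0$ and all $s\ne t$,

$$
\mathbb E\,\Xi_t=0,\qquad \mathbb E\|\Xi_t\|_F^2\le\eta,\qquad \mathbb E\langle\Xi_s,\Xi_t\rangle=0.
$$

**Signal alignment.** The score of an update $A$ is

$$
\rho(A)=\frac{\langle A,G\rangle}{\langle\mathcal O(G),G\rangle}=\frac{\langle A,G\rangle}{\|G\|_*}.
$$

It is linear in $A$, and (2) shows that $|\rho(A)|\le1$ when $\|A\|_2\le1$. Time ranges over a horizon $\mathcal I$, which is either $\{1,\dots,t_{\max}\}$ or all positive integers. Define

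$$
c_t=1-\mathbb E\,\rho(\mathcal O(G_t)),\qquad C=\min\Big\{1,\ \inf_{t\in\mathcal I}c_t\Big\},\qquad C'=\frac{2\sqrt{n\eta}}{\|G\|_*}.
$$

None of these quantities depends on $T$.

## 3 Noncommutativity from Rotational Symmetry

**Signal-recovery separation.** We now state the main theorem. The proofs for this section are in Appendix B.

**Theorem 1 (Pre-polar recovery and dominance).** *Suppose that Assumption 1 holds, that $m\ge2$, and that each $\Xi_t$ has a Lebesgue density. Then $c_t>0$ for every $t$. In particular, $C>0$ if the $\Xi_t$ have a common law or if $\mathcal I$ is finite.*

*Whenever Assumption 1 holds and $C>0$, the following hold for all $\beta\in[0,1)$ and $t\in\mathcal I$.*

**(i) Polar-only.** $\mathbb E\,\rho(\mathcal O(G_t))\le1-C$.

**(ii) Post-polar.** $\mathbb E\,\rho(\widetilde M_t)\le1-C$. *If the $\Xi_t$ are pairwise independent, then also*

$$
\mathbb P\Big(\rho(\widetilde M_t)\ge1-\frac C2\Big)\le\frac4{C^2N}.
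$$

**(iii) Pre-polar.** *If $\beta^t\le1/2$, then*

$$
\mathbb E\,\rho(\mathcal O(M_t))\ge1-\frac{C'}{\sqrt N},\qquad 
\mathbb P\Big(\rho(\mathcal O(M_t))\ge1-\frac{C'}{N^{1/4}}\Big)\ge1-\frac1{N^{1/4}}.
$$

**(iv) Dominance.** *If $\beta^t\le1/2$ and $T\ge T_0:=\frac12\big(1+(4C'/C)^4\big)$, then*

$$
\mathbb E\,\rho(\mathcal O(M_t))\ge\max\big\{\mathbb E\,\rho(\mathcal O(G_t)),\ \mathbb E\,\rho(\widetilde M_t)\big\}+\frac C2.
$$

*If the $\Xi_t$ are also pairwise independent, then*

$$
\mathbb P\Big(\rho(\mathcal O(M_t))\ge\rho(\widetilde M_t)+\frac C4\Big)\ge1-\frac4{C^2N}-\frac1{N^{1/4}}.
$$

**Relation to the original statement.** These are all the conclusions of [7, Theorem 2], with its constant $2n\sqrt\eta/\|G\|_*$ reduced by a factor $\sqrt n$. We have made three conditions explicit. Appendix C.1 shows that the original statement fails if any of them is simply dropped.

- *Burn-in.* Li et al. assume throughout that $t\ge c_0T$ with $\beta^{c_0T}$ negligible. We need only $\beta^t\le1/2$, which holds once $t\ge T\ln2$.
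- *Dimension.* Since $m\ge n$, the condition $m\ge2$ excludes only $1\times1$ matrices.
- *Uniformity in time.* Li et al. refer to "the law of $\Xi_t$" and work on a fixed interval. We cover both a common law on any horizon and varying laws on a finite horizon. For varying laws on an infinite horizon, part (i) can hold with a positive constant only if our $C$ is positive, and in that case we prove all four parts. Appendix C.2 gives a sufficient condition.

**Relation to the original proof.** The strict gap is obtained in [7, Appendix D] in three steps:

1. A stability inequality bounds the alignment deficit below by a squared distance between $\mathcal O(X)$ and $\mathcal O(G)$ on the signal directions.
2. A pseudoinverse calculation turns $\mathcal O(X)=\mathcal O(G)$ into polynomial equations in $X$.
3. A result from real algebraic geometry shows that their solution set is null.

Lemma 1 below replaces all three. It also covers rank-deficient signals directly. For those signals, excluding $\mathcal O(X)=\mathcal O(G)$ does not by itself exclude agreement on the signal directions.

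For recovery, [7] proves a separate operator-norm perturbation lemma and neglects the initialization term $\beta^tG$. We apply (2) once and neglect nothing. The closing uses of Chebyshev's and Markov's inequalities are routine and follow [7].

**Quantitative separation.** For Gaussian noise, rotational symmetry also bounds the size of the gap. This result is not used in the proof of Theorem 1.

**Theorem 2 (Gaussian separation at every rank).** *Let $G_t=G+\Xi_t$ with $G\ne0$, where each $\Xi_t$ has independent $\mathcal N(0,\sigma_\Xi^2)$ entries. Then*

$$
\max\big\{\mathbb E\,\rho(\mathcal O(G_t)),\ \mathbb E\,\rho(\widetilde M_t)\big\}\le\frac{\|G\|_F}{\sigma_\Xi\sqrt m}.
$$

For a rank-one signal of strength $\lambda$, the right side is $\lambda/(\sigma_\Xi\sqrt m)$. The bound of [7, Theorem 3] is a sum of three positive terms, one of which is $4\lambda/(\sigma_\Xi(\sqrt m-\sqrt n))$. Theorem 2 therefore implies it.

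## 4 Conclusion

The separation between Muon and its two baselines rests on two elementary properties of the polar factor. It commutes with rotations, so noise with a density almost surely prevents perfect alignment, and averaging afterwards cannot remove the expected deficit. It also maximizes alignment with its input, so averaging beforehand turns variance reduction into recovery.

**Limitations and future work.** Like the theorem it reproves, our result concerns a fixed signal and exact orthogonalization, and it measures alignment rather than training loss. For general densities the gap is qualitative. Explicit bounds for anisotropic or heavy-tailed noise would be a natural next step.

# Appendix

## A Related Work

**Order of momentum and orthogonalization.** The model, the score and the separation theorem are due to Li et al. [7], and theirs is the only earlier proof we know. Kovalev [6] had previously compared Muon with Orthogonal-SGDM from a trust-region viewpoint.

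**Alignment under estimation error.** Cutkosky and Mehta [3] control the loss of alignment in normalized SGD by the momentum error, and they bound that error using uncorrelatedness of the noise. Analyses of Muon follow the same plan [6, 9]. The pathwise inequality $\langle\mathcal O(G+E),G\rangle\ge\|G\|_*-2\|E\|_*$ appears, for example, in [8, Lemma 3]. Our part (iii) uses the standard comparison behind this inequality, but takes expectations before norms so that one of the two error terms vanishes.

**Symmetry of the polar factor.** The polar factor of a standard Gaussian matrix is classically known to be uniformly distributed [2]. Li et al. use this for their rank-one Gaussian bound, together with a derivative estimate and a tail bound for the least singular value. Xie [11] uses equivariance and Gaussian smoothing to expand the mean polar update at small signal. Our observation is that symmetry alone gives the strict gap for every noise density. Counting disjoint congruent copies is a standard device, familiar from Vitali's construction. The change of measure in Theorem 2 is the usual Donsker–Varadhan argument [1, 4], which we write out in full.

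## B Proofs in Section 3

**Lemma 1 (A prescribed image has measure zero).** *Let $m\ge2$, and let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ be unit vectors. Then $\{X:\mathcal O(X)v=u\}$ has Lebesgue measure zero.*

*Proof.* Fix a Frobenius ball $B$ centered at $0$. For each unit vector $w\in\mathbb R^m$, let

$$
E_w=\{X\in B:\mathcal O(X)v=w\}.
$$

These sets are pairwise disjoint. Choose an orthogonal $R$ with $Ru=w$. By (1), the Frobenius isometry $X\mapsto RX$ maps $E_u$ onto $E_w$, so all the sets have the same volume. There are infinitely many $w$ because $m\ge2$, while $B$ has finite volume. Hence the common volume is zero. Let the radius of $B$ tend to infinity. ∎

### B.1 Proof of Theorem 1

**Strict gap and part (i).** Let $(u,v)$ be a leading singular pair of $G$. By the equality case of (2), $\rho(\mathcal O(G_t))=1$ forces $\mathcal O(G_t)v=u$. Since $G_t$ has a density, this event has probability zero by Lemma 1. Thus $1-\rho(\mathcal O(G_t))>0$ almost surely, and its mean $c_t$ is positive. With a common law or a finite horizon, $c_t$ takes finitely many values, so $C>0$. Part (i) is the inequality $c_t\ge C$.

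**Part (ii).** By linearity, $\rho(\widetilde M_t)=\sum_sh_s\,\rho(\mathcal O(G_{t-s}))$. By (i), its mean is at most $\mu(1-C)\le1-C$. Each score lies in $[-1,1]$, so under pairwise independence the variance of the sum is at most $\sum_sh_s^2\le1/N$. Chebyshev's inequality with deviation $C/2$ gives the tail bound.

**Part (iii).** Write $M_t=\mu G+S$ with $S=\sum_sh_s\Xi_{t-s}$. Assumption 1 and (3) give $\mathbb ES=0$ and $\mathbb E\|S\|_F^2\le\eta/N$. Let $Q=\mathcal O(M_t)$. By (2), $\langle\mathcal O(G),M_t\rangle\le\langle Q,M_t\rangle$, which rearranges to

$$
\mu\|G\|_*\big(1-\rho(Q)\big)\le\langle Q,S\rangle-\langle\mathcal O(G),S\rangle. \tag{4}
$$

The last term has mean zero, and $\langle Q,S\rangle\le\|Q\|_F\|S\|_F\le\sqrt n\,\|S\|_F$. Since $\mu\ge1/2$,

$$
\mathbb E\big[1-\rho(Q)\big]\le\frac{\sqrt{n\eta/N}}{\mu\|G\|_*}\le\frac{C'}{\sqrt N}.
$$

The variable $1-\rho(Q)$ is nonnegative, so Markov's inequality at level $C'/N^{1/4}$ gives the probability bound.

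**Part (iv).** For $T\ge T_0$ we have $C'/\sqrt N\le C'/N^{1/4}\le C/4$. The mean score of Pre-polar is therefore at least $1-C/4$, while both baseline means are at most $1-C$. This proves the first claim. Outside the exceptional events of (ii) and (iii), we have $\rho(\widetilde M_t)<1-C/2$ and $\rho(Q)\ge1-C/4$. A union bound proves the second claim. ∎

### B.2 Proof of Theorem 2

Write $G=\sum_k\sigma_ku_kv_k^\top$, $\Xi=\Xi_t$ and $f(X)=\rho(\mathcal O(X))$.

**Pure noise.** Almost surely $\Xi$ has full column rank, so $\mathcal O(\Xi)v_k$ is a unit vector. By (1) its law is invariant under orthogonal maps, hence uniform on the sphere. The coordinate $W_k=u_k^\top\mathcal O(\Xi)v_k$ thus has vanishing odd moments, and

$$
\mathbb E\,W_k^{2j}=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}\le\frac{(2j-1)!!}{m^j}.
$$

Summing the exponential series gives $\mathbb E\,e^{\theta W_k}\le e^{\theta^2/(2m)}$. Since $f(\Xi)=\sum_k(\sigma_k/\|G\|_*)W_k$ is a convex combination, convexity of the exponential gives the same bound for $f(\Xi)$.

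**Adding the signal.** Shifting the Gaussian density by $G$ and applying Jensen's inequality,

$$
\begin{aligned}
e^{\theta^2/(2m)}\ge\mathbb E\,e^{\theta f(\Xi)}
&=\mathbb E\exp\Big(\theta f(G+\Xi)-\frac{\langle\Xi,G\rangle}{\sigma_\Xi^2}-\frac{\|G\|_F^2}{2\sigma_\Xi^2}\Big)\\
&\ge\exp\Big(\theta\,\mathbb Ef(G+\Xi)-\frac{\|G\|_F^2}{2\sigma_\Xi^2}\Big).
\end{aligned}
$$

Take logarithms and set $\theta=\sqrt m\,\|G\|_F/\sigma_\Xi$ to obtain the Polar-only bound. The Post-polar bound follows by linearity and $\mu\le1$. ∎

## C Additional Discussions

### C.1 Why the Explicit Conditions Are Needed

**Burn-in.** At $t=1$ we have $\mathcal O(M_1)=\mathcal O(G_1)$ for every $\beta$. Without a burn-in condition, part (iii) with any constant independent of $T$ would force $c_1=0$ as $T\to\infty$. This contradicts part (i).

**Dimension.** Let $m=n=1$ and $G=1$, and let the $\Xi_t$ be independent and uniform on $[-1/2,1/2]$. Then $\mathcal O(G_t)=1$ always, so there is no gap.

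**Uniformity in time.** Let $\Xi_t=Z_t/t$ for independent standard Gaussian matrices $Z_t$. Assumption 1 holds and every $\Xi_t$ has a density. Inequality (4) at $\beta=0$ gives

$$
c_t\le\frac{\sqrt n\,\mathbb E\|Z_1\|_F}{t\,\|G\|_*}\longrightarrow0.
$$

Hence no positive constant satisfies part (i) for all $t\ge1$.

### C.2 Varying Laws on an Infinite Horizon

Under the hypotheses of Theorem 1, suppose that all the noise densities are bounded by one constant $L$. Then $C>0$ on any horizon.

Indeed, by Markov's inequality there is a Frobenius ball $B$ with $\mathbb P(G_t\notin B)\le1/4$ for all $t$. As $\varepsilon\downarrow0$, the sets $\{X\in B:\rho(\mathcal O(X))\ge1-\varepsilon\}$ decrease to a set that is null by (2) and Lemma 1. Choose $\varepsilon>0$ for which the volume is at most $1/(4L)$. Then $1-\rho(\mathcal O(G_t))>\varepsilon$ with probability at least $1/2$, so $c_t\ge\varepsilon/2$ for every $t$.

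### C.3 The Polar Factor at Rank-Deficient Matrices

One may instead complete $\mathcal O(X)$ measurably to a matrix with $n$ orthonormal columns, as in the thin-SVD convention of [7, Section 2]. Both theorems remain valid. A gradient with a density has full column rank almost surely, so the two baselines are unchanged. The normalization of $\rho$ and the proof of part (iii) use only $\|\mathcal O(X)\|_2\le1$ and (2), which hold for every such completion.
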